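# Tolerant $L_p$-Testing of Convex Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to convert $L_p$-testers into tolerant testers for all *convex* properties, that is, all convex sets of functions $f\colon D\to[0,1]$. The domain $D$ is an arbitrary finite set, and no symmetry is assumed. Suppose a convex property has a nonadaptive 1-sided error $\varepsilon$-tester that makes $q$ queries and never rejects inputs within $\eta$ of the property in the sup norm. Then, for fixed $p$, the $L_p$ distance to the property can be approximated within $2\varepsilon$ using $\exp\big(O(\frac{1}{\varepsilon\eta}\log^2\frac{2q}{\varepsilon\eta})\big)$ queries. For constant $\varepsilon$ and $\eta$, this is quasipolynomial in $q$. The conversion also works, with a larger overhead, for adaptive testers.

As an application, we approximate the $L_1$ and $L_2$ distances to the $c$-Lipschitz property on $[n]^d$ within $\delta$ using $2^{\tilde O(\sqrt d/\delta^2)}$ queries, for all $n$ and $c$. This answers the request of Berman, Raskhodnikova and Yaroslavtsev for tolerant Lipschitz testers. We also show that the conversion fails if any one of convexity, 1-sided error and robustness to noise is dropped. In the most general form of our theorem, the dependence on $\eta$ is optimal up to polylogarithmic factors in the exponent. All bounds concern query complexity.

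## 1 Introduction

Berman, Raskhodnikova and Yaroslavtsev [4] proposed $L_p$-testing as a model for checking properties of noisy real-valued data. Noisy data rarely has a property exactly. The algorithm one wants is therefore a *tolerant* tester [21], which also accepts inputs close to the property. The paper [4] gives ordinary testers for monotonicity, the Lipschitz property and convexity. Its tolerant testers cover only monotonicity in one and two dimensions, and it leaves the other cases open.

For general properties, an ordinary tester says nothing about tolerant testing [10]. However, the three properties of [4] share a feature that no nontrivial Boolean property has: the average of two functions with the property also has the property. We show that this feature, together with mild robustness of the tester, is enough to make testing tolerant.

**$L_p$-testing.** Let $D$ be finite. We write $\|f\|_p=(\mathbb E_{x\in D}|f(x)|^p)^{1/p}$ for $p\ge1$. A property is a nonempty closed set $\mathcal P\subseteq[0,1]^D$, and $d_p(f,\mathcal P)=\min_{g\in\mathcal P}\|f-g\|_p$.

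An *$\varepsilon$-tester* accepts $f\in\mathcal P$ and rejects $f$ with $d_p(f,\mathcal P)\ge\varepsilon$, each with probability at least $2/3$. An *$(\varepsilon_1,\varepsilon_2)$-tolerant tester* does the same for the cases $d_p(f,\mathcal P)\le\varepsilon_1$ and $d_p(f,\mathcal P)\ge\varepsilon_2$. Distance approximation algorithms also succeed with probability $2/3$.

**Definition 1.1 (Robust tester).** Let $\eta\in(0,1]$. A 1-sided error tester is *$\eta$-robust* if, for every outcome of its coins, it accepts each $f\colon D\to[0,1]$ that satisfies $\|f-g\|_\infty\le\eta$ for some $g\in\mathcal P$.

A robust tester has only to survive rounding errors. It may reject an input because of a single outlier.

**Previous work.** Fischer and Fortnow [10] separated testing from tolerant testing using probabilistically checkable proofs, and the separation was strengthened in [3]. Guruswami and Rudra [13] gave separations for codes. General conversions of testers into tolerant testers are known for highly symmetric classes, such as dense graph properties [11] and affine-invariant properties [15]. They rely on regularity lemmas.

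For monotonicity on hypergrids, tolerant testers with complexity independent of $n$ appear in [6, 14]. On $\{0,1\}^d$, nonadaptive tolerant monotonicity testers need $2^{\Omega(d^{1/4})}$ queries [7]. For the Lipschitz property, Lange, Linder, Raskhodnikova and Vasilyan [18] gave an $(\varepsilon,2.01\varepsilon)$-tolerant Hamming tester on $\{0,1\}^d$ with $2^{\tilde O(\sqrt d)}$ queries for constant $\varepsilon$. We know of no earlier fully tolerant $L_p$-tester for this property on general hypergrids that is subexponential in $d$.

### 1.1 Our Results

Throughout, we use the abbreviation
$$\mathcal Q(q,\alpha)=\exp\Big(O\Big(\frac1\alpha\log^2\frac{2q}{\alpha}\Big)\Big),$$
where the hidden constant is absolute.

**Theorem 1.2 (Main theorem).** *Let $p\ge1$, and let $\mathcal P$ be a convex property that has a nonadaptive $\eta$-robust $\varepsilon$-tester with $q$ queries, with respect to $L_p$. Let $\varepsilon_1,\gamma\in(0,1]$.*

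1. *There is a nonadaptive $(\varepsilon_1,(1+\gamma)\varepsilon_1+\varepsilon)$-tolerant tester with $\varepsilon_1^{-2p}\mathcal Q(q,\gamma\eta)$ queries.*
2. *The distance $d_p(f,\mathcal P)$ can be approximated within $2\varepsilon$ with $\varepsilon^{-2p}\mathcal Q(q,\varepsilon\eta)$ nonadaptive queries.*
3. *If $d_p(f,\mathcal P)\le\varepsilon_1$, then $f$ determines a function $g$ with $d_p(g,\mathcal P)<\varepsilon$ and $\|f-g\|_p\le(1+\gamma)\varepsilon_1$. Any value $g(x)$ can be estimated within $\beta\in(0,1]$, with probability $2/3$, using $\beta^{-2}\mathcal Q(q,\gamma\eta)$ queries to $f$.*

*If the given tester is adaptive, the same holds with $(3/\eta)^q$ in place of $q$ and $\varepsilon+\eta$ in place of $\varepsilon$.*

The bounds do not depend on $D$. They are exponential in the precision $1/\eta$, but for nonadaptive testers only quasipolynomial in $q$.

**Convex statistics.** We derive Theorem 1.2 from a more general statement. It covers some 2-sided error testers, as well as testers that read an auxiliary proof.

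**Definition 1.3.** A *$q$-query convex statistic* on a finite set $X$ is a function $\Phi(g)=\mathbb E_j\,\phi_j(g|_{Q_j})$ of $g\in[0,1]^X$ with the following properties.

- The index $j$ has a finitely supported distribution, and $Q_j\subseteq X$ has size at most $q$.
- Each $\phi_j\colon[0,1]^{Q_j}\to[0,1]$ is convex and 1-Lipschitz in the sup norm.

Let $X\supseteq D$. The statistic *separates $\mathcal P$ at distance $\varepsilon$ with margin $\eta$* if, for some threshold $\theta$, every $f\in\mathcal P$ has an extension $g$ with $\Phi(g)\le\theta$, while $\Phi(g)\ge\theta+\eta$ whenever $d_p(g|_D,\mathcal P)\ge\varepsilon$.

**Theorem 1.4.** *If a $q$-query convex statistic separates $\mathcal P$ at distance $\varepsilon$ with margin $\eta$, then items 1 and 2 of Theorem 1.2 hold.*

The values of $g$ on $X\setminus D$ play the role of a proof, and the algorithms in Theorem 1.4 are not given this proof. Thus, proofs that are checked by a convex statistic can be eliminated. This contrasts with the proofs used in [10].

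**Applications.** A function on $[n]^d$ is *$c$-Lipschitz* if $|f(x)-f(y)|\le c\sum_i|x_i-y_i|$ for all $x,y$.

**Theorem 1.5.** *Fix $p\ge1$. For all $n,d$, $c>0$ and $\delta\in(0,1/2)$, the $L_p$ distance from $f\colon[n]^d\to[0,1]$ to the $c$-Lipschitz property can be approximated within $\delta$ with*
$$\exp\Big(O\big(\sqrt d\,\delta^{-1-\max(1,p/2)}\log^2(d/\delta)\big)\Big)$$
*nonadaptive queries.*

For monotonicity, no robustness assumption is needed.

**Theorem 1.6.** *Suppose monotonicity of Boolean functions on a finite poset has a nonadaptive 1-sided error $\varepsilon$-tester with $q$ queries. Then the $L_1$ distance to monotonicity of $[0,1]$-valued functions on this poset can be approximated within $4\varepsilon$ with $\exp(O(q\varepsilon^{-2}\log^2(2q/\varepsilon)))$ queries. In particular, so can the Hamming distance to monotonicity of Boolean functions.*

**Lower bounds.** The dependence on the margin in Theorem 1.4 is nearly optimal.

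**Theorem 1.7.** *For arbitrarily small $\eta$, there are $\varepsilon,\varepsilon_1=\Theta(1/\sqrt{\log(1/\eta)})$ and a convex property with the following features, for $p=2$. A $\mathrm{poly}(1/\eta)$-query convex statistic separates it at distance $\varepsilon$ with margin $\eta$. Every $(\varepsilon_1,1.2\varepsilon_1+\varepsilon)$-tolerant tester for it, even an adaptive one, makes $2^{\Omega(1/(\eta\log(1/\eta)))}$ queries.*

None of the three hypotheses of Theorem 1.2 can be removed.

**Theorem 1.8.** *Let $p=2$. There are three sequences of properties such that, for each sequence, tolerant testing with some constants $\varepsilon_1<\varepsilon_2$ has unbounded query complexity. Yet for every $\varepsilon$, each sequence has $\varepsilon$-testers whose query complexity depends only on $\varepsilon$, as follows.*

1. *The testers are nonadaptive and $\Omega(\varepsilon)$-robust. The properties are not convex.*
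2. *The properties are convex. The testers have 2-sided error, and they accept with probability $2/3$ all functions within $\Omega(\varepsilon^2)$ of the property in the sup norm.*
3. *The properties are convex. The testers are nonadaptive and have 1-sided error, but are not robust.*

### 1.2 Techniques

A robust tester yields a convex penalty that vanishes on $\mathcal P$ and is large far from it. We minimize the distance to $f$ plus this penalty. We use an iteration in which each variable interacts with few others, so a sampled value of the final iterate depends on few values of $f$.

Two difficulties arise. First, the tester may query some points very often. We split such points into copies, in the spirit of the degree reduction of [19]. Second, the penalty is Lipschitz only in the sup norm, so Euclidean gradient bounds give a number of iterations polynomial in $q$. We use Sherman's area-convex regularizer [24], which reduces this number to $O(\log q)$ for constant accuracy.

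Our iteration combines that regularizer with optimistic updates [22]. Related methods for box-simplex games appear in [8, 16]. We include a full analysis because we need arbitrary convex local costs.

Simulating distributed algorithms by queries is due to Parnas and Ron [20]. Local algorithms for packing and covering programs [17] have been used in this way, for example in [25]. The new point is that every robust tester of a convex property gives a program that can be solved locally.

## 2 From Testers to Convex Statistics

**Lemma 2.1.** *Let $\mathcal P$ be convex, and suppose it has an $\eta$-robust $\varepsilon$-tester with $q$ queries. If the tester is nonadaptive, a $q$-query convex statistic on $D$ separates $\mathcal P$ at distance $\varepsilon$ with margin $2\eta/3$. In general, a $(3/\eta)^q$-query convex statistic on $D$ separates it at distance $\varepsilon+\eta$ with margin $\eta/3$. In both cases $\theta=0$.*

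*Proof.* For $Q\subseteq D$, let $\phi_Q(z)=\min_{g\in\mathcal P}\|z-g|_Q\|_\infty$. This is the distance to a convex set, so it is convex and 1-Lipschitz. It vanishes on restrictions of members of $\mathcal P$.

Suppose a run of the tester queries only points of $Q$ and rejects $f$. Then $\phi_Q(f|_Q)>\eta$. Otherwise, take $g\in\mathcal P$ within $\eta$ of $f$ on $Q$. The same coins reject the function that equals $f$ on $Q$ and $g$ elsewhere, contradicting robustness. For a nonadaptive tester, let $Q$ be its random query set. The first claim follows.

For an adaptive tester, let $\tilde f$ be $f$ rounded down to multiples of $\eta/2$. Fix the coins, and let $Q$ contain all points that the tester could query when all answers are such multiples. Then $|Q|\le(3/\eta)^q$. If $d_p(f,\mathcal P)\ge\varepsilon+\eta$, then $\tilde f$ is rejected with probability at least $2/3$. In that event $\phi_Q(f|_Q)\ge\phi_Q(\tilde f|_Q)-\eta/2>\eta/2$. ∎

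## 3 Minimizing a Convex Statistic Locally

**Theorem 3.1.** *Let $\Phi$ be a known $q$-query convex statistic on $X\supseteq D$. For each $x\in D$, let $\ell_x\colon[0,1]\to[0,\Lambda]$ be a continuous convex function that is revealed by one query, where $\Lambda\ge1$. Define*
$$F(g)=\mathbb E_{x\in D}\,\ell_x(g(x))+\Phi(g),\qquad g\in[0,1]^X.$$
*For $\alpha\in(0,1]$, one can estimate $\min F$ within $\alpha$, with probability $2/3$, using $\Lambda^2\mathcal Q(q,\alpha)$ nonadaptive queries.*

*Moreover, the functions $\ell_x$ determine a function $g$ with $F(g)\le\min F+\alpha$. Each value of $g$ can be estimated within $\beta$, with probability $2/3$, using $\beta^{-2}\mathcal Q(q,\alpha)$ queries.*

### 3.1 Reducing the degree

By repeating indices, we may assume that $j$ is uniform on $[N]$, where $N$ is a large multiple of $|D|$. This changes $\Phi$ by at most $\alpha/10$ everywhere. We use the modified $\Phi$ until the end of Section 3.2. We may also assume that each $Q_j$ is nonempty and that each point of $X\setminus D$ belongs to some $Q_j$.

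An *occurrence* of $x$ is a pair $(j,x)$ with $x\in Q_j$. Let $m_x$ be the number of occurrences of $x$, increased by $N/|D|$ if $x\in D$. Then $\sum_xm_x\le(q+1)N$. Set $\kappa=\alpha/(50q)$ and $B=\lceil2/\kappa^2\rceil$.

**Claim 3.2.** *For every $m\ge1$, there are $B$ permutations of $[m]$ with the following property. For each $S\subseteq[m]$ with $|S|\ge\kappa m$, fewer than $\kappa m$ elements are mapped outside $S$ by all the permutations.*

*Proof.* Fix sets $S,S'$ of size at least $\kappa m$. Independent uniform permutations all map $S'$ outside $S$ with probability at most $(1-\kappa)^{\kappa mB}\le e^{-2m}$. There are at most $4^m$ pairs of sets. ∎

Create $m_x$ *copies* of each $x$, and assign the occurrences of $x$ to distinct copies. *Link* each occurrence to the $B$ images of its assigned copy under the permutations of Claim 3.2.

Let $u$ be a vector with one entry in $[0,1]$ for each occurrence and each copy. Write $u_j$ for its restriction to the occurrences $(j,x)$, and $u_{x,i}$ for its value on the $i$th copy of $x$. Define the convex function
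$$L(u)=\sum_{j}\phi_j(u_j)+\sum_{x\in D}\frac{N}{|D|\,m_x}\sum_{i\le m_x}\ell_x(u_{x,i}).$$

For each link between an occurrence $a$ and a copy $b$, create two *rows* $e$. Set $(Au)_e=u_a-u_b$ for one of them and $(Au)_e=u_b-u_a$ for the other. For both, set $R(u)_e=u_a^2+u_b^2$. Let $E_j$ be the set of rows belonging to occurrences with index $j$, so $|E_j|\le2qB$. Finally, define
$$\Psi(u)=L(u)+\sum_j\max_{e\in E_j}(Au)_e .$$

**Lemma 3.3.** *For every $g$, there is a $u$ with $Au=0$ and $L(u)=NF(g)$. Conversely, given $u$, let $g(x)$ be the average of $u$ over the copies of $x$. Then $F(g)\le\Psi(u)/N+\alpha/10$.*

*Proof.* For the first statement, give all copies and occurrences of $x$ the value $g(x)$.

For the second, Jensen's inequality shows that the second sum in $L(u)$ is at least $N\,\mathbb E_x\ell_x(g(x))$.

Since all values lie in $[0,1]$, at least a $\kappa$ fraction of the copies of $x$ have value at least $g(x)-\kappa$. Likewise, at least a $\kappa$ fraction have value at most $g(x)+\kappa$. By Claim 3.2, all but $2\kappa m_x$ occurrences of $x$ are linked to copies of both kinds.

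Hence, for all but $2\kappa(q+1)N$ indices $j$,
$$\|u_j-g|_{Q_j}\|_\infty\le\kappa+\max_{e\in E_j}(Au)_e .$$
Each $\phi_j$ is 1-Lipschitz and takes values in $[0,1]$. The total additional error is therefore at most $\kappa+2\kappa(q+1)\le\alpha/10$. ∎

### 3.2 The iteration

From now on, subscripts $t$ index iterations. The vector $y_t$ is indexed by rows and restricts to a probability distribution on each $E_j$. Inner products in this subsection are plain sums. Let $C=104$.

> **Algorithm 1: Minimizing $\Psi$ in $T$ rounds.**
>
> Set $u_0=0$. For $t=0,1,\dots,T$:
>
> 1. Set $v_t=\big(A(u_1+\dots+u_t)-R(u_t)\big)/C$.
> 2. On each $E_j$, let $y_t(e)$ be proportional to $\exp(v_t(e))$.
> 3. Let $u_{t+1}$ minimize, over vectors with entries in $[0,1]$,
> $$K_t(u)=(t+1)L(u)+\Big\langle y_t+\sum_{s=1}^ty_s,\,Au\Big\rangle+\langle y_t,R(u)\rangle .$$
>
> Output $\bar u=(u_1+\dots+u_{T+1})/(T+1)$.

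**Lemma 3.4.** *If $Au^*=0$, then*
$$\Psi(\bar u)\le L(u^*)+N\,\frac{C\ln(2qB)+7}{T+1}.$$

*Proof.* Let $\Delta_t=y_t-y_{t-1}$ and $r_t=R(u_{t+1}-u_t)$, and let $a_t=\langle y_{t-1},r_t\rangle$ for $t\ge1$. Consider the potential $W_t=k_t-s_t-b_t$, where
$$k_t=K_t(u_{t+1}),\qquad s_t=C\sum_j\ln\sum_{e\in E_j}e^{v_t(e)},\qquad b_t=\langle y_t,Au_{t+1}+R(u_t)\rangle .$$

*One step.* The function $K_{t-1}$ is a convex function plus the quadratic form $\langle y_{t-1},R(\cdot)\rangle$, and $u_t$ minimizes it. So $K_{t-1}(u_{t+1})\ge k_{t-1}+a_t$. Adding $(K_t-K_{t-1})(u_{t+1})$ gives
$$k_t-k_{t-1}\ge a_t+L(u_{t+1})+\langle y_t+\Delta_t,Au_{t+1}\rangle+\langle\Delta_t,R(u_{t+1})\rangle .$$

Let $H_t=\sum_ey_t(e)\ln(y_t(e)/y_{t-1}(e))$. By the definition of $y_t$,
$$s_t-s_{t-1}=\langle y_t,Au_t-R(u_t)+R(u_{t-1})\rangle-CH_t .$$
Also,
$$b_t-b_{t-1}=\langle y_t,A(u_{t+1}-u_t)+R(u_t)-R(u_{t-1})\rangle+\langle\Delta_t,Au_t+R(u_{t-1})\rangle .$$
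Combining the three displays, we obtain
$$W_t-W_{t-1}\ge L(u_{t+1})+a_t+CH_t+\langle\Delta_t,\xi_t\rangle,\tag{1}$$
where $\xi_t=A(u_{t+1}-u_t)+R(u_{t+1})-R(u_{t-1})$.

*The cross term.* In each row, $|A(u_{t+1}-u_t)|\le\sqrt{2r_t}$ and $|R(u_{t+1})-R(u_t)|\le2\sqrt{2r_t}$. Therefore
$$|\xi_t|\le3\sqrt{2r_t}+2\sqrt{2r_{t-1}}\le\sqrt{26(r_t+r_{t-1})}.$$

Since $|v_t-v_{t-1}|\le3/C$, all ratios $y_t(e)/y_{t-1}(e)$ lie in $[1/2,2]$. Taylor's theorem then gives $H_t\ge\frac14\sum_e\Delta_t(e)^2/y_{t-1}(e)$. By the inequality of arithmetic and geometric means,
$$|\langle\Delta_t,\xi_t\rangle|\le26\sum_e\frac{\Delta_t(e)^2}{y_{t-1}(e)}+\frac{\langle y_{t-1},r_t+r_{t-1}\rangle}4\le CH_t+\frac{a_t}4+\frac{\langle y_{t-1},r_{t-1}\rangle}4 .$$

We have $\langle y_{t-1},r_{t-1}\rangle\le2a_{t-1}$ for $t\ge2$, and $\langle y_0,r_0\rangle\le2N$. Summing (1) over $t=1,\dots,T$ yields
$$W_T-W_0\ge\sum_{t=2}^{T+1}L(u_t)-N/2 .$$

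*The endpoints.* Since $v_0=0$, we have $W_0\ge L(u_1)-CN\ln(2qB)$. At the other end,
$$k_T\le K_T(u^*)\le(T+1)L(u^*)+2N,\qquad b_T\ge-N,$$
$$s_T\ge\sum_j\max_{e\in E_j}\big(A(u_1+\dots+u_T)\big)_e-2N .$$
Including $u_{T+1}$ in the last sum raises each maximum by at most 1. Thus
$$\sum_{t=1}^{T+1}L(u_t)+(T+1)\sum_j\max_{e\in E_j}(A\bar u)_e\le(T+1)L(u^*)+N(C\ln(2qB)+7).$$
Convexity of $L$ completes the proof. ∎

*Proof of Theorem 3.1.* Choose $T=O(\alpha^{-1}\log(2q/\alpha))$ so that the error term in Lemma 3.4 is at most $N\alpha/10$. By Lemmas 3.3 and 3.4, $\Psi(\bar u)/N$ is within $\alpha/10$ of $\min F$.

Consider the bipartite graph whose nodes are the indices $j$ and the copies, with an edge for each link. Its degrees are at most $qB$, and it does not depend on the functions $\ell_x$.

The function $K_t$ is a sum of terms, each involving the variables of one node. So Step 3 is performed separately at each node, with a fixed rule for ties. It uses only that node's cost function and the values $y_s$ on its links. Steps 1 and 2 at a node $j$ use only the variables of $j$ and its neighbors.

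Hence each term of $\Psi(\bar u)$ is determined by the functions $\ell_x$ within distance $O(T)$ of one node. It can be computed with $(qB)^{O(T)}=\mathcal Q(q,\alpha)$ nonadaptive queries.

The sum $\Psi(\bar u)$ has at most $(q+2)N$ terms, each in $[0,\Lambda+1]$. Sampling $O((q\Lambda/\alpha)^2)$ of them estimates $\Psi(\bar u)/N$ within $\alpha/10$. Together with the initial change to $\Phi$, the error is below $\alpha$.

Finally, let $g$ be obtained from $\bar u$ by Lemma 3.3. For the original statistic, $F(g)\le\min F+4\alpha/10$. To estimate $g(x)$, average $\bar u$ over $O(\beta^{-2})$ random copies of $x$. ∎

### 3.3 Proofs of Theorems 1.4 and 1.2

*Proof of Theorem 1.4.* Let $\ell_x(z)=\frac\eta2|f(x)-z|^p/\varepsilon_1^p$. This function is revealed by querying $f(x)$, and it is at most $\Lambda=\varepsilon_1^{-p}$. Define
$$V=\min_g\Big[\mathbb E_x\ell_x(g(x))+\max(\Phi(g)-\theta,0)\Big].$$

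If $d_p(f,\mathcal P)\le\varepsilon_1$, then $V\le\eta/2$. Now suppose $d_p(f,\mathcal P)\ge(1+\gamma)\varepsilon_1+\varepsilon$. Every $g$ satisfies $d_p(g|_D,\mathcal P)\ge\varepsilon$ or $\|f-g|_D\|_p\ge(1+\gamma)\varepsilon_1$. In the first case the bracket is at least $\eta$. In the second it is at least $(1+\gamma)\eta/2$. So $V\ge(1+\gamma)\eta/2$.

By the minimax theorem,
$$V=\max_{\mu\in[0,1]}\Big(\min_g\big[\mathbb E_x\ell_x(g(x))+\mu\Phi(g)\big]-\mu\theta\Big).$$
We may assume $\theta\in[0,1]$, so the expression being maximized is 1-Lipschitz in $\mu$. Set $\alpha=\gamma\eta/10$. Apply Theorem 3.1 to $\mu\Phi$ for each $\mu$ in a grid of spacing $\alpha$, amplifying the success probability by taking medians. This estimates $V$ within $2\alpha$, which distinguishes the two cases and proves item 1.

For item 2, run amplified testers with $\gamma=\varepsilon$ and $\varepsilon_1=\varepsilon,2\varepsilon,\dots$, capped at 1. Output the smallest $\varepsilon_1$ that is accepted. If all answers are correct, then $\varepsilon_1-\varepsilon\le d_p(f,\mathcal P)<\varepsilon_1+2\varepsilon$. ∎

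*Proof of Theorem 1.2.* Items 1 and 2 follow from Lemma 2.1 and Theorem 1.4. For item 3, let $\eta'$ be the margin from Lemma 2.1. Use Theorem 3.1 with the losses above, defined with $\eta'$, and with $\alpha=\gamma\eta'/10$. Since $\theta=0$, the resulting $g$ satisfies $F(g)\le\eta'/2+\alpha$. Hence $\Phi(g)<\eta'$ and $\|f-g\|_p^p\le(1+\gamma)\varepsilon_1^p$. ∎

## 4 Applications

### 4.1 The Lipschitz property on hypergrids

We need a robust tester whose margin is of order $1/\sqrt d$. It comes from a dimension reduction in $L_2$. The gradient flow argument follows an idea that Ferreira Pinto [9] used for monotonicity.

Let $\mathcal P_i$ be the set of real-valued functions on $[n]^d$ that are $c$-Lipschitz on every line in direction $i$. The set $\mathcal P=\bigcap_i\mathcal P_i$ consists of the $c$-Lipschitz functions. Clipping to $[0,1]$ preserves membership in these sets, so allowing all real values does not change the distance from a $[0,1]$-valued function.

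**Lemma 4.1 (Dimension reduction).** $d_2(f,\mathcal P)^2\le\sum_{i=1}^dd_2(f,\mathcal P_i)^2$.

*Proof.* Let $\pi$ be the Euclidean projection onto the $c$-Lipschitz functions on a line. It commutes with adding constants.

It also preserves the pointwise order. Indeed, let $a\le b$, $s=\pi a$ and $t=\pi b$. Both $\min(s,t)$ and $\max(s,t)$ are $c$-Lipschitz, and
$$\|a-\min(s,t)\|_2^2+\|b-\max(s,t)\|_2^2\le\|a-s\|_2^2+\|b-t\|_2^2 .$$
Uniqueness of projections gives $s=\min(s,t)$. It follows that $\pi$ does not increase distances in the sup norm.

The projection $\Pi_j$ onto $\mathcal P_j$ applies $\pi$ to every line in direction $j$. Consequently, it maps each $\mathcal P_i$ into itself. It is also nonexpansive in $L_2$. So the convex function $e_i(f)=\frac12d_2(f,\mathcal P_i)^2$ satisfies $e_i(\Pi_jf)\le e_i(f)$. Since $\nabla e_j(f)=f-\Pi_jf$, convexity gives $\langle\nabla e_i,\nabla e_j\rangle\ge0$.

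Thus $E=\sum_ie_i$ satisfies $\|\nabla E\|_2^2\ge\sum_i\|\nabla e_i\|_2^2=2E$. Follow the flow $\dot f=-\nabla E(f)$. Along it $E$ tends to 0, and while $E>0$,
$$\frac{d}{dt}\sqrt{2E}=-\frac{\|\nabla E\|_2^2}{\sqrt{2E}}\le-\|\dot f\|_2 .$$
The trajectory therefore has length at most $\sqrt{2E(f)}$ and converges to a point of $\mathcal P$. ∎

Assume $n\ge2$ and $c<1$, since otherwise the property is trivial. Let $k=\min(n-1,\lfloor1/c\rfloor)$. A pair $\{x,y\}$ on a line is *$\beta$-violated* by $h$ if $|h(x)-h(y)|>c|x-y|+\beta$. The next lemma adds a margin to the counting argument of [4, Section 4.3].

**Lemma 4.2.** *If $h\colon[n]\to[0,1]$ has $L_2$ distance at least $\beta>0$ from the $c$-Lipschitz functions, then an $\Omega(\beta^3)$ fraction of the pairs at distance at most $k$ are $(\beta/4)$-violated.*

*Proof.* Take a maximal matching of $\beta$-violated pairs, and let $U$ be the set of unmatched points. If $U\ne\emptyset$, the $c$-Lipschitz function $x\mapsto\min_{y\in U}(h(y)+c|x-y|)+\beta/2$ is within $\beta/2$ of $h$ on $U$. Clipping it shows that $\beta^2\le\beta^2/4+1-|U|/n$. So in all cases the matching has at least $3\beta^2n/8$ pairs.

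For a matched pair $\{x,y\}$, at least $\beta k/4$ points $z$ satisfy $|z-x|\le\beta/(4c)$. For each of them,
$$c|x-z|+c|z-y|\le c|x-y|+\beta/2 .$$
Hence $\{x,z\}$ or $\{z,y\}$ is $(\beta/4)$-violated. Each pair is counted at most twice, and violated pairs have distance at most $k$. This gives $\Omega(\beta^3nk)$ such pairs among at most $nk$. ∎

*Proof of Theorem 1.5.* Set $\varepsilon=\delta/2$ and $\beta=\varepsilon^{\max(1,p/2)}/\sqrt{2d}$. If $d_p(f,\mathcal P)\ge\varepsilon$, then $d_2(f,\mathcal P)\ge\varepsilon^{\max(1,p/2)}$. By Lemma 4.1, the squared $L_2$ distance on a uniformly random axis-parallel line has expectation at least $2\beta^2$. So the distance is at least $\beta$ on at least a $\beta^2$ fraction of the lines.

Sample $O(\beta^{-5})$ lines and, on each, a uniform pair at distance at most $k$. Reject if some pair is $(\beta/4)$-violated. By Lemma 4.2, this is an $\varepsilon$-tester. It is nonadaptive and $(\beta/8)$-robust. Apply item 2 of Theorem 1.2. ∎

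### 4.2 Monotonicity on posets

Let $\mathcal M$ denote monotonicity, and let $f_{(t)}$ be the indicator of $f\ge t$. On every finite poset,
$$d_1(f,\mathcal M)=\int_0^1d_1(f_{(t)},\mathcal M)\,dt$$
by [4, Lemma 2.1].

*Proof of Theorem 1.6.* Let $Q$ be the query set of the Boolean tester, and let $\Phi(f)=\mathbb E_Q\,d_1(f|_Q,\mathcal M)$. This is a convex statistic that vanishes on $\mathcal M$.

If $d_1(f,\mathcal M)\ge2\varepsilon$, then $f_{(t)}$ is $\varepsilon$-far for a set of thresholds of measure at least $\varepsilon$. For each such $t$, the restriction $f_{(t)}|_Q$ is not monotone with probability at least $2/3$, and it is then at distance at least $1/q$ from monotone. The identity above, applied on $Q$, gives $\Phi(f)\ge2\varepsilon/(3q)$. Apply Theorem 1.4. ∎

## 5 Lower Bounds

In this section the range is $[-1,1]$. This affects only constant factors.

### 5.1 Dependence on the margin

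The construction is a layered version of the Forrelation problem [1].

*Proof of Theorem 1.7.* Let $T=3k$ be large. An input consists of layers $f_0,\dots,f_{T-1}$, each a function on $\{0,1\}^{T-1}$. Let $H_t$ be the orthogonal $2\times2$ Hadamard transform acting on bit $t$. Define
$$\rho(f)=\big(\mathbb E_{1\le t<T}\|f_t-H_tf_{t-1}\|_2^2\big)^{1/2}.$$
Set $a=(20\ln T)^{-1/2}$, $\varepsilon=a/100$ and $\theta=\varepsilon/T$. Let $\mathcal P$ consist of the inputs with $\rho(f)\le\theta$.

*The statistic.* If $\rho(f)\le(1+\varepsilon)\theta$, then $f/(1+\varepsilon)\in\mathcal P$. So $\varepsilon$-far inputs have $\rho(f)>(1+\varepsilon)\theta$. Take the root mean square of $T^5$ random entries of the vectors $f_t-H_tf_{t-1}$. It is convex, bounded and $O(1)$-Lipschitz, and its expectation is $\rho(f)\pm O(T^{-5/4})$. After scaling, it separates $\mathcal P$ with margin $\eta=\Theta(\varepsilon\theta)=\Theta(1/(T\log T))$.

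*The instances.* Let $\mathcal L$ be the subspace $\rho=0$. By the triangle inequality, every member of $\mathcal P$ is within $T\theta=\varepsilon$ of $\mathcal L$. Let $Z,Z'\in\mathcal L$ be independent, each with independent $N(0,a^2)$ entries in layer 0.

Both $F_0$ and $F_1$ equal $Z$ on the first $k$ layers and vanish on the middle $k$ layers. On the last $k$ layers, $F_1=Z$ and $F_0=Z'$. The input is $F_0$ or $F_1$, clipped to $[-1,1]$.

With probability $1-o(1)$, clipping moves each of $F_0$, $F_1$ and $2Z/3$ by at most $T^{-3}$, and
$$\|F_1-2Z/3\|_2^2=(2/9+o(1))a^2,\qquad d_2(F_0,\mathcal L)^2=(4/9+o(1))a^2 .$$
The second equality holds because the projection of $F_0$ onto $\mathcal L$ is $(Z+Z')/3$. The clipped $2Z/3$ lies in $\mathcal P$. So the two inputs have distance at most $0.5a$ and at least $0.65a$, respectively. Take $\varepsilon_1=0.5a$.

*Indistinguishability.* Give the algorithm the unclipped values, and let it make $s\le2^{k/5}$ queries. Express each query as a linear functional of layer $k-1$ of $Z$ or $Z'$.

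On bits $k,\dots,2k$, a query to the first $k$ layers has a standard basis vector as its tensor factor. A query to the last $k$ layers has a Hadamard basis vector there. Hence unit vectors from the spans of the two kinds of queries have inner product at most $\beta=s2^{-k/2}$ in absolute value.

Orthonormalize each kind separately as the queries arrive, and divide the answers by $a$. Under $F_0$, the resulting answers are independent standard Gaussians. Under $F_1$, the density of any answer sequence is that of a Gaussian vector whose covariance is within $\beta$ of the identity in operator norm. The covariance is determined by the queries made along that sequence.

For sequences of squared length at most $100s$, the ratio of the two densities is $e^{O(\beta s)}=1+o(1)$. These sequences have probability at least $0.99$ under $F_0$. So the algorithm cannot distinguish the inputs, and $2^{\Omega(T)}$ queries are necessary. ∎

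### 5.2 Convexity and 1-sided error are needed

Write $\chi_w(x)=(-1)^{\langle w,x\rangle}$. For even $k$, let $G=\mathbb F_2^k\times\mathbb F_2^{k\times k}$ and $\mathrm{IP}(a)=\sum_{i\le k/2}a_ia_{i+k/2}$. Define
$$\mathcal S=\{(a,a\otimes a):\mathrm{IP}(a)=0\}\subseteq G .$$
As in [2], membership of $w=(a,b)$ in $\mathcal S$ can be checked with 1-sided error from $O(1)$ parities of $w$. One checks $\langle r,a\rangle\langle s,a\rangle=\langle r\otimes s,b\rangle$ for random $r,s$, and reads $\mathrm{IP}(a)$ as a parity of $b$.

Half of the domain is $G$, and the other half consists of copies of $\mathbb F_2^k$. For $w=(a,b)\in\mathcal S$, let $h_w$ equal $\chi_w$ on $G$ and $\chi_a$ on each copy. These functions are orthonormal.

*Proof of Theorem 1.8, items 1 and 2.* The properties are $\mathcal P_1=\{h_w:w\in\mathcal S\}$ and $\mathcal P_2=\mathrm{conv}(\mathcal P_1\cup\{0\})$.

*Hardness.* Consider the input that is 0 on $G$ and $\chi_a$ on the copies. Its squared distance to $\mathcal P_1$ is $1/2$ if $\mathrm{IP}(a)=0$, and $3/2$ otherwise. Its squared distance to $\mathcal P_2$ is at most $1/4$ in the first case and at least $1/2$ in the second.

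Each query reveals at most a parity of $a$. All Fourier coefficients of $(-1)^{\mathrm{IP}}$ have magnitude $2^{-k/2}$. So its bias on an affine subspace of codimension $s$ is at most $2^{s-k/2}$, and $\Omega(k)$ queries are needed.

*Testing $\mathcal P_1$.* Reject if any queried value is more than $\varepsilon/4$ from $\pm1$, and otherwise use its sign. Run the linearity test [5] on $G$. Use self-correction to check that the nearest character $\chi_w$ has $w\in\mathcal S$, and that the second half agrees with $\chi_w(\cdot,0)$ at random points. With $O(\varepsilon^{-2})$ repetitions, this is the standard Hadamard proof of proximity. It is nonadaptive and $(\varepsilon/4)$-robust.

*Testing $\mathcal P_2$.* We use Fourier hashing, as in [12]. Let $F$ be the input restricted to $G$, and let $\rho=\varepsilon^2/100$. Choose random $z_1,\dots,z_t\in G$, where $2^t\ge1000/\rho^4$. Put $w$ in bucket $(\langle w,z_i\rangle)_{i\le t}$. For any bucket $b$ and any $r\in G$,
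$$S_b(r):=\sum_{w\in b}\hat F(w)^2\chi_w(r)=\mathbb E_{x\in G,\,c\in\mathbb F_2^t}\Big[F(x)F\Big(x+r+\sum_ic_iz_i\Big)\chi_b(c)\Big].$$
So $S_b(r)$ can be estimated by sampling.

With probability at least $0.99$, the sum of $\hat F(w)^2\hat F(w')^2$ over ordered pairs $w\ne w'$ in a common bucket is at most $\rho^4/10$. In that event, every bucket with $S_b(0)\ge\rho^2/2$ has a member $w$ carrying at least $0.6$ of its weight. The sign of $S_b(r)$ then reveals $\chi_w(r)$, with margin $0.1\rho^2$. Also, every $w$ with $|\hat F(w)|\ge\rho$ is such a member.

We thus obtain parity access to a list of $O(\rho^{-2})$ vectors that includes all $w$ with $|\hat F(w)|\ge\rho$. Discard those outside $\mathcal S$. By sampling, estimate the squared norm of the input and its inner products with the remaining functions $h_w$. This approximates its distance to the convex hull of these functions and 0. Accept if the estimate, accurate to $\varepsilon/8$, is at most $\varepsilon/2$.

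That hull lies in $\mathcal P_2$, so far inputs are rejected. Suppose the input is within $\rho$ of $\sum\lambda_wh_w\in\mathcal P_2$ in the sup norm. Every $w$ with $\lambda_w\ge2\rho$ is listed, and the other terms have total norm at most $\sqrt{2\rho}$. So the distance is at most $\rho+\sqrt{2\rho}<\varepsilon/4$, and the input is accepted. ∎

### 5.3 Robustness is needed

Exact real arithmetic lets a convex property carry a linear proof that arbitrarily small noise destroys.

*Proof of Theorem 1.8, item 3.* Let $\Omega=\mathbb F_2^k$. Choose $A\subseteq\Omega$ of size $\lfloor2^{k/5}\rfloor$ with two properties: no four distinct elements sum to zero, and every nonzero parity has bias $2^{-\Omega(k)}$ on $A$. A random set has both with high probability.

By the first property, every $\nu$ in the span of $\{\chi_a:a\in A\}$ satisfies $\|\nu\|_4^4\le3\|\nu\|_2^4$. By Hölder's inequality, it also satisfies $\|\nu\|_2\le\sqrt3\|\nu\|_1$.

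*The property.* Let $\mathcal V=\{F\in[-1,1]^\Omega:\hat F(a)=0\text{ for all }a\in A\}$. Consider vectors $\xi=(F,M)\in\mathbb R^I$, where $I=\Omega\cup\Omega^2$, such that
$$F\in\mathcal V,\qquad M-FF^{\mathsf T}\text{ is positive semidefinite},\qquad\operatorname{tr}M=|\Omega| .$$
They form a compact convex set, and every $F\in\mathcal V$ has such an $M$.

For large $N$, let $Y(u)=\tau\,u\cdot\xi$ for integer vectors $u\in[-2N^2,2N^2]^I$. Choose $\tau>0$ small enough that always $|Y|\le1$. A member of the property consists of $Y$ and so many copies of $F$ that $Y$ occupies at most a $1/k$ fraction of the domain. The property is convex.

*Hardness.* Take copies of $\chi_a$, with $Y=0$. The distance is $o(1)$ if $a\notin A$ and $1-o(1)$ if $a\in A$. By the second property of $A$, distinguishing a uniform $a\in A$ from a uniform $a\in\Omega$ takes $\Omega(k)$ parity queries.

*The tester.* Let $\kappa$ be a sufficiently small constant times $\varepsilon^4$. If $k\le1/\kappa$, read the entire input.

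Otherwise, let $u$ and $s$ denote fresh uniform integer vectors in $[-N^2,N^2]^I$ and $[-N,N]^I$. For an integer vector $r$ with entries in $[-|\Omega|,|\Omega|]$, *read* $r\cdot\xi$ as $(Y(u+r)-Y(u))/\tau$. Repeat the following checks $O(1/\kappa)$ times.

1. $Y(u+s)=Y(u)+Y(s)$.
2. A random entry of a random copy equals the corresponding value read for $F$.
3. $\big(\sum_{a\in A'}\chi_a\big)\cdot F=0$ for a uniform subset $A'\subseteq A$.
4. $\operatorname{tr}M=|\Omega|$, and $\sigma^{\mathsf T}M\sigma\ge(\sigma\cdot F)^2$ for uniform $\sigma\in\{\pm1\}^\Omega$.

The tester is nonadaptive, and members always pass. Suppose each check fails with probability at most $\kappa$. We show that the input is close to the property.

*Decoding.* We follow [5, 23]. For each allowed $r$ and large $N$, the pairs $(u+r,s)$ and $(u,s+r)$ are nearly distributed as $(u,s)$. So with probability at least $1-3\kappa$,
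$$Y(u+r)-Y(u)=Y(s+r)-Y(s).$$
Fixing $s$, we find a value $\psi(r)$ that equals $Y(u+r)-Y(u)$ with probability at least $1-3\kappa$.

Telescoping shows that $\psi(r+r')=\psi(r)+\psi(r')$ whenever all three arguments are allowed. Hence the readings agree, each with probability $1-3\kappa$, with a fixed real vector $(F^*,M^*)$. Check 3 forces $\hat F^*(a)=0$ for all $a\in A$. Check 4 forces $\operatorname{tr}M^*=|\Omega|$.

*Bounding $F^*$.* The quadratic polynomial $Z=\sigma^{\mathsf T}M^*\sigma/|\Omega|$ has mean 1 and is negative with probability $O(\kappa)$. Bonami's inequality $\|Z\|_4\le3\|Z\|_2$ and Hölder's inequality give
$$\|Z\|_2\le9\|Z\|_1\le9+O(\sqrt\kappa)\|Z\|_2 .$$
So $\|Z\|_2\le18$, and $Z\le200$ with probability at least $0.99$. By the Paley–Zygmund inequality, $(\sigma\cdot F^*)^2\ge|\Omega|\,\|F^*\|_2^2/2$ with probability at least $1/12$. Check 4 now implies $\|F^*\|_2\le20$.

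*Repairing the input.* Let $F$ be $F^*$ clipped to $[-1,1]$. By check 2, $F$ agrees with the copies, and with $F^*$, except on an $O(\kappa)$ fraction of points. For $\nu$ in the span of $\{\chi_a:a\in A\}$, Hölder's inequality gives
$$|\mathbb E[F\nu]|=|\mathbb E[(F-F^*)\nu]|\le\|F^*\|_2\,\|\nu\|_4\,O(\kappa^{1/4})=O(\kappa^{1/4})\|\nu\|_1 .$$
By the Hahn–Banach theorem, there is a function $w$ with $\|w\|_\infty=O(\kappa^{1/4})$ and $\hat w=\hat F$ on $A$. Then $(F-w)/(1+\|w\|_\infty)\in\mathcal V$. So the input is within $O(\kappa^{1/4})+2/\sqrt k<\varepsilon$ of the property. ∎

## 6 Open Problems

- (Polynomial overhead) For constant $\varepsilon$ and $\eta$, can $q^{O(\log q)}$ in Theorem 1.2 be replaced by $q^{O(1)}$?
- (Dependence on robustness) Theorem 1.7 uses a convex statistic with $\theta>0$. Does the same lower bound hold for properties with 1-sided error robust testers?
- (The Lipschitz property) Is the exponent $\sqrt d$ in Theorem 1.5 optimal? That theorem targets large $d$, and we have not optimized the dependence on $\delta$ for fixed $d$.
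- (Running time) Our algorithms use the links of Section 3.1 and solve convex programs defined by the restrictions of $\mathcal P$. For which properties can this be done in time polynomial in the number of queries?

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] O. Ben-Eliezer, E. Fischer, A. Levi, and R. Rothblum. Hard properties with (very) short PCPPs and their applications. *ITCS*, 2020.

[4] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014. Full version, 2016.

[5] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

[6] C. Canonne, E. Grigorescu, S. Guo, A. Kumar, and K. Wimmer. Testing $k$-monotonicity. arXiv:1609.00265.

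[7] X. Chen, A. De, Y. Li, S. Nadimpalli, and R. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. *SODA*, 2024.

[8] M. Cohen, A. Sidford, and K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS*, 2021.

[9] R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. *FOCS*, 2024.

[10] E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2006.

[11] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.

[12] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 2011.

[13] V. Guruswami and A. Rudra. Tolerant locally testable codes. *RANDOM*, 2005.

[14] N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. arXiv:2007.07449.

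[15] H. Hatami and S. Lovett. Estimating the distance from testable affine-invariant properties. *FOCS*, 2013.

[16] A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. *NeurIPS*, 2023.

[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.

[18] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716.

[19] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

[20] M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.

[21] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.

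[22] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[23] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.

[24] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[25] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.
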